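# Minty vector variational-like inequalities and vector optimization problems in Asplund spaces without Condition C

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider finitely many locally Lipschitz objectives on an Asplund space that are invex with respect to a common kernel η. Chen and Huang proved that the efficient solutions are the solutions of a Minty vector variational-like inequality, provided that η is skew and satisfies Condition C and the objectives are lower regular and satisfy Condition A. We replace these four hypotheses by one first-order condition on the integral curves of η, which follows from Condition C alone. On an open feasible set it also holds for every continuously differentiable kernel vanishing on the diagonal and, in finite dimensions, for every continuous skew kernel with η(y,x) = O(‖y−x‖). For lower regular objectives on an open set, the equivalence holds for every locally Lipschitz skew kernel. The linear growth bound is optimal in dimension at least three: every concave modulus that is not O(r) admits a counterexample with a single continuously differentiable objective.

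**Keywords** Mordukhovich limiting subdifferential · Minty vector variational-like inequality · Vector optimization problem · Condition C · Asplund space

## 1 Introduction

Vector variational inequalities go back to Giannessi [11]. Replacing the difference $y-x$ by a kernel $\eta(y,x)$ leads to variational-like inequalities. The same replacement in the gradient inequality leads to the invex functions of Hanson [13].

A central question is whether the solutions of the Minty inequality are exactly the efficient solutions of the vector optimization problem. Giannessi [12] proved this for differentiable convex objectives, and Yang et al. [22] for pseudoconvex ones. Versions with Dini derivatives appear in [2,9], and a version on Hadamard manifolds in [6]. For variational-like inequalities, Yang and Yang [20] treated differentiable pseudoinvex objectives, and Al-Homidan and Ansari [1] used the Clarke subdifferential. Chen and Huang [5, Theorem 3.1] obtained the equivalence for the limiting subdifferential on an open invex subset of an Asplund space. Their objectives are Lipschitz, invex and lower regular and satisfy Condition A. Their kernel is skew and satisfies Condition C of Mohan and Neogy [14]. Oveisiha and Zafarani [17,18] studied the pseudoinvex and $\alpha$-invex cases.

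As far as we know, the existing proofs that a solution of the Minty variational-like inequality is efficient all rest on Condition C or on similar exact identities, which reduce the problem to a segment. These identities are restrictive. Zălinescu [24] observed that even $\eta(y,x)=y-x+(y-x)^2$ violates Condition C. Moreover, some simple invex problems admit no kernel satisfying it (Example 3.1).

In this paper, segments are replaced by solutions of the differential equation $\gamma'=\eta(z,\gamma)$. We write the Minty inequality in a form that suits non-skew kernels and agrees with that of [5] for skew ones. For locally Lipschitz invex objectives, Theorem 3.1 proves the equivalence under a first-order condition that is strictly weaker than Condition C. It needs neither skewness, nor lower regularity, nor Condition A, and it has a pseudoinvex version for normalized kernels. Theorem 3.2 implies that, in the theorem of Chen and Huang, Conditions A and C and the invexity of the feasible set can all be replaced by local Lipschitz continuity of $\eta$. Section 4 treats the weak problems. It also determines which concave bounds on a continuous skew kernel near the diagonal guarantee the equivalence on open subsets of $R^n$, $n\ge3$.

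Some ideas come from earlier work. Invexity was related to convexity along curves by Pini [19]; see also [3]. The splitting of the objectives in Lemma 3.1 is modelled on the set of implicit equality constraints in convex programming [4]. Ekeland's principle is used as in the usual proof of the Brøndsted–Rockafellar theorem.

## 2 Preliminary results

Let $X$ be an Asplund space with dual $X^*$, let $S\subseteq X$ be nonempty, and let $\eta:S\times S\to X$. The functions $g,f_1,\dots,f_l$ are always real-valued and locally Lipschitz on an open set containing $S$.

The Fréchet subdifferential of $g$ at $x$ is
$$\hat\partial g(x)=\Big\{\zeta\in X^*:\liminf_{y\to x}\frac{g(y)-g(x)-\langle\zeta,y-x\rangle}{\|y-x\|}\ge0\Big\}.$$
The limiting subdifferential $\partial g(x)$ consists of the weak* limits of sequences $\zeta_k\in\hat\partial g(x_k)$ with $x_k\to x$ [15, Theorem 2.34]. We call $g$ lower regular at $x$ if $\hat\partial g(x)=\partial g(x)$. The Clarke derivative
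$$g^\circ(x;v)=\limsup_{y\to x,\ t\downarrow0}\frac{g(y+tv)-g(y)}{t}$$
is sublinear and continuous in $v$, and upper semicontinuous in $(x,v)$ [7, Proposition 2.1.1].

**Lemma 2.1** *For all $x\in S$ and $v\in X$, we have $g^\circ(x;v)=\max\{\langle\xi,v\rangle:\xi\in\partial g(x)\}$.*

*Proof* The Clarke subdifferential has support function $g^\circ(x;\cdot)$ and is the weak* closed convex hull of $\partial g(x)$ [15, Theorem 3.57]. So the formula holds with a supremum. Hence there are $x_k\to x$ and $\zeta_k\in\hat\partial g(x_k)$ with $\langle\zeta_k,v\rangle\to g^\circ(x;v)$. The sequence $\{\zeta_k\}$ is bounded. Since $X$ is Asplund, it has a weak* convergent subsequence, whose limit attains the supremum. □

**Definition 2.1** With respect to $\eta$, the function $g$ is

- *invex* if $\langle\xi,\eta(y,x)\rangle\le g(y)-g(x)$;
- *pseudoinvex* if $g(y)<g(x)$ implies $\langle\xi,\eta(y,x)\rangle<0$;
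- *quasi-invex* if $g(y)\le g(x)$ implies $\langle\xi,\eta(y,x)\rangle\le0$.

Each property is required for all $x,y\in S$ and $\xi\in\partial g(x)$.

Invexity implies the other two properties. By Lemma 2.1, $\langle\xi,\eta(y,x)\rangle$ may be replaced by $g^\circ(x;\eta(y,x))$ in all three.

**Definition 2.2** The kernel $\eta$ is *skew* if $\eta(y,x)+\eta(x,y)=0$ on $S\times S$. It is *asymptotically skew* if, for each $x\in S$,
$$\eta(y,x)+\eta(x,y)=o(\|y-x\|)\quad\text{as }y\to x\text{ in }S.$$
It is *calm* if, for each $x\in S$, there is $L$ with $\|\eta(y,x)\|\le L\|y-x\|$ for all $y\in S$ near $x$.

The set $S$ is *invex* if $x+\lambda\eta(z,x)\in S$ whenever $x,z\in S$ and $\lambda\in[0,1]$. For such a set, Condition A of [21] asks that $g(x+\eta(z,x))\le g(z)$. We shall not use it. The condition of Mohan and Neogy [14] is the following.

**Condition C** The set $S$ is invex and, for all $x,z\in S$ and $\lambda\in[0,1]$,
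$$\eta(x,x+\lambda\eta(z,x))=-\lambda\eta(z,x),\qquad \eta(z,x+\lambda\eta(z,x))=(1-\lambda)\eta(z,x).$$

**Definition 2.3** A *trajectory from $x\in S$ towards $z\in S$* is a $C^1$ map $\gamma:[0,\delta]\to X$, $\delta>0$, with values in $S$, such that $\gamma(0)=x$ and $\gamma'(t)=\eta(z,\gamma(t))$.

A trajectory need not be unique, and it need not approach $z$. We introduce two conditions.

**Condition T** For all $x,z\in S$ there is a trajectory from $x$ towards $z$.

**Condition D** For all $x,z\in S$ there are a trajectory $\gamma$ from $x$ towards $z$, a sequence $t_k\downarrow0$ and a vector $w\in X$ such that, in norm,
$$\frac{\eta(\gamma(t_k),x)}{t_k}\to w,\qquad \frac{\eta(x,\gamma(t_k))}{t_k}\to-w. \tag{2.1}$$
If one can always take $w=\eta(z,x)$, we say that **Condition D₀** holds.

**Lemma 2.2**

(a) *Condition C implies Condition D₀.*

(b) *Let $S$ be open. Condition T holds if every $\eta(z,\cdot)$ is locally Lipschitz, or if $\dim X<\infty$ and every $\eta(z,\cdot)$ is continuous.*

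(c) *Let $S$ be open and let Condition T hold. If $\eta$ vanishes and is Fréchet differentiable at every point $(x,x)$, then Condition D holds. If the partial derivative in the first variable is the identity at these points, then Condition D₀ holds.*

(d) *If $\dim X<\infty$, Condition T holds, and $\eta$ is calm and asymptotically skew, then Condition D holds.*

*Proof* (a) Put $v=\eta(z,x)$, $\lambda=1-e^{-t}$ and $y=\gamma(t)=x+\lambda v$. The second identity in Condition C gives $\eta(z,y)=e^{-t}v=\gamma'(t)$. The first gives $\eta(x,y)=-\lambda v$, so that $x=y+\eta(x,y)$. Applying the first identity again, we obtain (cf. [23])
$$\eta(y,x)=\eta(y,y+\eta(x,y))=-\eta(x,y)=\lambda v.$$
Since $\lambda/t\to1$, (2.1) holds with $w=v$.

(b) Apply the Picard and Peano existence theorems, respectively.

(c) Let $A_1,A_2$ be the partial derivatives of $\eta$ at $(x,x)$. Differentiating $\eta(x,x)=0$ gives $A_2=-A_1$. Hence (2.1) holds with $w=A_1\eta(z,x)$.

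(d) Since $\gamma(t)-x=O(t)$, the quotient $\eta(\gamma(t),x)/t$ is bounded and has a cluster point $w$ as $t\downarrow0$. Asymptotic skewness gives the second limit in (2.1). □

Let $\gamma$ be a trajectory towards $z$. Then $g\circ\gamma$ is Lipschitz. Since $\gamma(t+s)=\gamma(t)+s\gamma'(t)+o(s)$, its upper right Dini derivative satisfies
$$D^+(g\circ\gamma)(t)\le g^\circ(\gamma(t);\eta(z,\gamma(t))),\qquad 0\le t<\delta. \tag{2.2}$$

**Lemma 2.3** *Let $g$ be pseudoinvex and let Condition T hold.*

(a) *Every trajectory $\gamma$ from $x$ towards $z$ satisfies $g(\gamma(t))\le\max\{g(x),g(z)\}$.*

(b) *If $g$ is lower regular on $S$, or if $S$ is open and $\eta$ is continuous in each variable, then $g$ is quasi-invex.*

*Proof* (a) Let $m$ be the maximum and $\varphi=g\circ\gamma$. Suppose that $\varphi(t_1)>m$, and let $t_0$ be the last time before $t_1$ at which $\varphi\le m$. On $(t_0,t_1)$ we have $\varphi>g(z)$, so $\varphi'<0$ almost everywhere by (2.2). Thus $\varphi(t_1)\le\varphi(t_0)\le m$, a contradiction.

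(b) Apply (a) to a trajectory from $y\in S$ towards $z$. The definition of $\hat\partial g$ then gives
$$g(z)\le g(y),\ \ \zeta\in\hat\partial g(y)\quad\Longrightarrow\quad\langle\zeta,\eta(z,y)\rangle\le0. \tag{2.3}$$
This settles the lower regular case.

In the other case, let $g(z)\le g(x)$ and $\xi\in\partial g(x)$. If $z$ is not a local minimizer, choose $z_k\to z$ with $g(z_k)<g(x)$ and pass to the limit in $\langle\xi,\eta(z_k,x)\rangle<0$. If $z$ is a local minimizer, then $0\in\partial g(z)$, so $z$ minimizes $g$ on $S$ by pseudoinvexity. Then (2.3) applies at every $y\in S$. Passing to the limit along sequences $y_k\to x$ and $\zeta_k\in\hat\partial g(y_k)$ that define $\xi$, we get $\langle\xi,\eta(z,x)\rangle\le0$. □

**Lemma 2.4** ([10]) *Let $h$ be continuous and bounded below on a closed set $E\subseteq X$. Let $\varepsilon,r>0$, and let $y_0\in E$ satisfy $h(y_0)\le\inf_Eh+\varepsilon r$. Then there is $y\in E$ such that $\|y-y_0\|\le r$ and $h(y')\ge h(y)-\varepsilon\|y'-y\|$ for all $y'\in E$.*

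Put $I=\{1,\dots,l\}$. The vector optimization problem is
$$\text{(VOP)}\qquad\text{minimize } f(x)=(f_1(x),\dots,f_l(x))\ \text{ over }x\in S.$$
A point $\bar x\in S$ is *efficient* if no $y\in S$ satisfies $f(\bar x)-f(y)\in R^l_+\setminus\{0\}$. It is *weakly efficient* if no $y\in S$ satisfies $f(\bar x)-f(y)\in\operatorname{int}R^l_+$.

## 3 Minty vector variational-like inequalities

This section concerns the following problem.

**(MVVLIP)** Find $\bar x\in S$ such that, whenever $y\in S$ and $\xi_i\in\partial f_i(y)$ for $i\in I$,
$$(\langle\xi_1,\eta(\bar x,y)\rangle,\dots,\langle\xi_l,\eta(\bar x,y)\rangle)\notin R^l_+\setminus\{0\}.$$

The problem in [5] has $-\eta(y,\bar x)$ in place of $\eta(\bar x,y)$. The two are identical for skew kernels, and hence under the hypotheses of [5, Theorem 3.1].

We first deal with the objectives that cannot be strictly improved.

**Lemma 3.1** *Let Condition T hold, let each $f_i$ be pseudoinvex, and suppose that $\bar x\in S$ is not efficient. Put*
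$$\Omega=\{y\in S:f_i(y)\le f_i(\bar x)\text{ for all }i\in I\},$$
$$J(y)=\{i\in I:f_i(y)<f_i(\bar x)\},\qquad J=\bigcup_{y\in\Omega}J(y)\neq\emptyset.$$

(a) *Every trajectory from a point of $\Omega$ towards a point of $\Omega$ stays in $\Omega$.*

(b) *There is $z\in\Omega$ with $J(z)=J$.*

(c) *The point $\bar x$ does not solve (MVVLIP) if some $y\in\Omega$ satisfies*
$$f_j^\circ(y;\eta(\bar x,y))>0\quad\text{for all }j\in J. \tag{3.1}$$

*Proof* Part (a) follows from Lemma 2.3(a).

(b) Choose $z\in\Omega$ for which $J(z)$ has the most elements, and suppose that $j\in J\setminus J(z)$. There is $z'\in\Omega$ with $f_j(z')<f_j(\bar x)=f_j(z)$. A trajectory $\gamma$ from $z$ towards $z'$ stays in $\Omega$. By (2.2) and pseudoinvexity, $f_j(\gamma(t))<f_j(\bar x)$ for small $t>0$. By continuity, also $J(z)\subseteq J(\gamma(t))$ for small $t$. This contradicts the choice of $z$.

(c) Let $i\notin J$. Then $f_i$ is constant on $\Omega$, and hence along a trajectory from $y$ towards $\bar x$. By (2.2), $f_i^\circ(y;\eta(\bar x,y))\ge0$. For every $i\in I$, Lemma 2.1 provides $\xi_i\in\partial f_i(y)$ with $\langle\xi_i,\eta(\bar x,y)\rangle=f_i^\circ(y;\eta(\bar x,y))$. By (3.1), these numbers form a vector in $R^l_+\setminus\{0\}$. □

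**Theorem 3.1** *Let $S$ be a nonempty subset of an Asplund space, and let $f_1,\dots,f_l$ be locally Lipschitz near $S$.*

(i) *Suppose that Condition D holds and each $f_i$ is invex with respect to $\eta$. Then $\bar x\in S$ solves (MVVLIP) if and only if it is efficient for (VOP).*

(ii) *Suppose that Condition D₀ holds and each $f_i$ is pseudoinvex with respect to $\eta$. Then every solution of (MVVLIP) is efficient. The converse holds if each $f_i$ is also quasi-invex, as it is in the cases of Lemma 2.3(b).*

*Proof* Suppose first that the $f_i$ are pseudoinvex and quasi-invex, and that $\bar x$ does not solve (MVVLIP). There are $y\in S$ and $\xi_i\in\partial f_i(y)$ with $\langle\xi_i,\eta(\bar x,y)\rangle\ge0$ for all $i$, with strict inequality for some index $j$. Pseudoinvexity gives $f_i(y)\le f_i(\bar x)$ for all $i$, and quasi-invexity gives $f_j(y)<f_j(\bar x)$. So $\bar x$ is not efficient. This argument requires no condition on $\eta$.

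Now suppose, in either (i) or (ii), that $\bar x$ is not efficient. Take $\Omega$, $J$ and $z$ from Lemma 3.1 and put $v=\eta(z,\bar x)$. By pseudoinvexity,
$$f_j^\circ(\bar x;v)<0\quad\text{for all }j\in J. \tag{3.2}$$
Apply Condition D to the pair $\bar x,z$, and put $y_k=\gamma(t_k)\in\Omega$. We claim that
$$f_j^\circ(\bar x;w)<0\quad\text{for all }j\in J. \tag{3.3}$$
In case (ii) we take $w=v$, and this is (3.2). In case (i), invexity gives
$$f_j^\circ\Big(\bar x;\frac{\eta(y_k,\bar x)}{t_k}\Big)\le\frac{f_j(y_k)-f_j(\bar x)}{t_k}.$$
Letting $k\to\infty$ and using (2.1) and (2.2), we get $f_j^\circ(\bar x;w)\le f_j^\circ(\bar x;v)$. This proves (3.3).

Put $u_k=\eta(\bar x,y_k)$. Then $(y_k,-u_k/t_k)\to(\bar x,w)$ in norm. By (3.3) and upper semicontinuity, $f_j^\circ(y_k;-u_k)<0$ for all $j\in J$ when $k$ is large. Sublinearity now gives
$$f_j^\circ(y_k;u_k)\ge-f_j^\circ(y_k;-u_k)>0\quad\text{for all }j\in J.$$
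Thus $y_k$ satisfies (3.1), and $\bar x$ does not solve (MVVLIP). □

**Remark 3.1** By Lemma 2.2(a), Theorem 3.1 contains [5, Theorem 3.1]. Even when Condition C is kept, it removes lower regularity, Condition A, skewness and the openness of $S$. Part (ii) carries the pseudoinvex case, studied in [17,20], to kernels that need not satisfy Condition C. Among them are all $C^1$ kernels on an open set with $\eta(y,x)=y-x+o(\|y-x\|)$ as $y\to x$.

In infinite dimensions, the quotients in (2.1) can be bounded without having a norm cluster point. The next theorem needs only a bound.

**Theorem 3.2** *Let $S$ be open, let $\eta$ be asymptotically skew and satisfy Condition T, and let each $f_i$ be locally Lipschitz and invex with respect to $\eta$. Assume one of the following:*

(i) *$\eta$ is calm and each $f_i$ is lower regular on $S$;*

(ii) *for some $\beta\in(0,1]$, each $f_i$ has a locally $\beta$-Hölder Fréchet derivative, and $\eta(y,x)=o(\|y-x\|^{1-\beta})$ as $y\to x$ for each $x\in S$.*

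*Then $\bar x\in S$ solves (MVVLIP) if and only if it is efficient for (VOP).*

*Proof* Efficient points solve (MVVLIP) by the first paragraph of the preceding proof. Suppose that $\bar x$ is not efficient. Take $\Omega,J,z,v$ as before, and let $\gamma$ be a trajectory from $\bar x$ towards $z$. It stays in $\Omega$. By (2.2) and (3.2), there is $c>0$ such that
$$f_j(\gamma(t))\le f_j(\bar x)-ct\quad\text{for all }j\in J\text{ and all small }t>0. \tag{3.4}$$
It suffices to find $y\in\Omega$ satisfying (3.1).

*Case* (i). For $j\in J$, choose $\xi_j\in\partial f_j(\bar x)=\hat\partial f_j(\bar x)$ with $\langle\xi_j,v\rangle=f_j^\circ(\bar x;v)$. Define
$$h(y)=\sum_{j\in J}\big[f_j(y)-f_j(\bar x)-\langle\xi_j,y-\bar x\rangle\big].$$
The definition of $\hat\partial f_j$ and (2.2) give
$$\liminf_{y\to\bar x}\frac{h(y)}{\|y-\bar x\|}\ge0,\qquad\limsup_{t\downarrow0}\frac{h(\gamma(t))}{t}\le0. \tag{3.5}$$

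Let $K$ be a common Lipschitz constant of the $f_i$ near $\bar x$. By calmness and asymptotic skewness, there is $L$ with $\|\eta(\bar x,y)\|\le L\|y-\bar x\|$ near $\bar x$. Put $M=\|v\|+2$, and fix $\varepsilon\in(0,1)$ with
$$\varepsilon(K+LM+lK)<c.$$

Let $E_t=\{y\in\Omega:\|y-\bar x\|\le Mt\}$. Fix $t>0$ so small that the following hold:

- (3.4) is valid, and $\|\gamma(t)-\bar x\|\le(M-1)t$;
- the closed ball of radius $Mt$ about $\bar x$ lies in $S$, and the constants $K,L$ are valid on it;
- $\|\eta(y,\bar x)+\eta(\bar x,y)\|\le\varepsilon t$ on this ball;
- $h(\gamma(t))\le\inf_{E_t}h+\varepsilon^2t$, which is possible by (3.5).

The set $E_t$ is closed. Lemma 2.4 with $r=\varepsilon t$ gives $y\in E_t$ with $\|y-\gamma(t)\|\le\varepsilon t$ and
$$h(y')\ge h(y)-\varepsilon\|y'-y\|\quad\text{for all }y'\in E_t. \tag{3.6}$$

Put $u=\eta(\bar x,y)$ and $d_j=f_j(\bar x)-f_j(y)$. By (3.4), $d_j\ge(c-K\varepsilon)t$ for $j\in J$. Since $\|y-\bar x\|<Mt$, a trajectory from $y$ towards $\bar x$ initially stays in $E_t$. Along it, (3.6) and (2.2) yield
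$$\sum_{j\in J}\big[f_j^\circ(y;u)-\langle\xi_j,u\rangle\big]\ge-\varepsilon\|u\|\ge-\varepsilon LMt.$$
Invexity at $\bar x$ and $\|\xi_j\|\le K$ give
$$\langle\xi_j,u\rangle\ge-\langle\xi_j,\eta(y,\bar x)\rangle-K\varepsilon t\ge d_j-K\varepsilon t.$$
Therefore
$$\sum_{j\in J}\big[f_j^\circ(y;u)-d_j\big]\ge-\varepsilon(LM+lK)t.$$
By invexity at $y$, every term of this sum is nonpositive. So each term obeys the same lower bound, and
$$f_j^\circ(y;u)\ge\big(c-\varepsilon(K+LM+lK)\big)t>0\quad\text{for all }j\in J.$$
This is (3.1).

*Case* (ii). Put $y=\gamma(t)$. As $t\downarrow0$,
$$\nabla f_j(y)-\nabla f_j(\bar x)=O(t^\beta),\qquad\eta(y,\bar x)=o(t^{1-\beta}),\qquad\eta(\bar x,y)=-\eta(y,\bar x)+o(t).$$
By invexity and (3.4), for $j\in J$,
$$\langle\nabla f_j(y),\eta(\bar x,y)\rangle=-\langle\nabla f_j(\bar x),\eta(y,\bar x)\rangle+o(t)\ge ct+o(t).$$
Thus (3.1) holds for small $t$. □

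Combining the two theorems with Lemma 2.2 gives the following.

**Corollary 3.1** *Let each $f_i$ be locally Lipschitz and invex with respect to $\eta$. The solutions of (MVVLIP) are exactly the efficient solutions of (VOP) in each of these cases:*

(a) *Condition C holds;*

(b) *$S$ is open, $\eta$ is of class $C^1$, and $\eta(x,x)=0$ on $S$;*

(c) *$S$ is open, $\dim X<\infty$, and $\eta$ is calm, asymptotically skew and continuous in its second variable;*

(d) *$S$ is open, $\eta$ is skew and locally Lipschitz, and each $f_i$ is lower regular on $S$.*

**Remark 3.2** Case (c) includes every kernel $\eta(y,x)=A(y,x)(y-x)$ with a continuous matrix function $A$. Such kernels arise in fractional programming and for nonconvex regularizers such as $\sum_i\log(1+|x_i|)$; see Nishioka [16].

Asymptotic skewness cannot be omitted from (c) or from Theorem 3.2. Indeed, $f(x)=x$ is invex on $R$ with respect to $\eta(y,x)=-|y-x|$, and every point solves (MVVLIP).

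**Example 3.1** Let $S=R^2$, $\Psi(x)=(x_1-1,\,x_2-x_1^2)$ and $f_i=|\Psi_i|$ for $i=1,2$. Craven's construction [8] (see [16, Example 3]) gives the kernel
$$\eta(y,x)=\big(y_1-x_1,\ y_2-x_2-(y_1-x_1)^2\big).$$
Since $\nabla\Psi(x)\eta(y,x)=\Psi(y)-\Psi(x)$, both objectives are invex, and Corollary 3.1(b) applies.

No kernel $\tilde\eta$ satisfying Condition C makes both objectives even pseudoinvex. Suppose that one does, and put $v=\tilde\eta((1,1),(0,0))$. Pseudoinvexity of $f_1$ gives $v\ne0$. By the proof of Lemma 2.2(a) and by Lemma 2.3(a), we have $f_2(\lambda v)=0$ for $0\le\lambda<1$. This is impossible, because a parabola contains no segment.

**Example 3.2** New kernels are covered in the skew case as well. On $S=\{x\in R^2:x_2>0\}$, the function $f(x)=x_1/x_2$ is invex with respect to the smooth skew kernel
$$\eta(y,x)=\big(f(y)x_2-f(x)y_2,\ x_2-y_2\big),$$
since $\langle\nabla f(x),\eta(y,x)\rangle=f(y)-f(x)$. Corollary 3.1 applies, although $S$ is not invex. The second identity of Condition C also fails for small $\lambda>0$: the second coordinate of $\eta(y,x+\lambda\eta(y,x))$ is $(1+\lambda)(x_2-y_2)$.

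## 4 Weak Minty vector variational-like inequalities

We now turn to the weak Minty and weak Stampacchia problems.

**(WMVVLIP)** Find $\bar x\in S$ such that, whenever $y\in S$ and $\xi_i\in\partial f_i(y)$ for $i\in I$,
$$(\langle\xi_1,\eta(\bar x,y)\rangle,\dots,\langle\xi_l,\eta(\bar x,y)\rangle)\notin\operatorname{int}R^l_+.$$

**(WSVVLIP)** Find $\bar x\in S$ such that every $y\in S$ admits $\xi_i\in\partial f_i(\bar x)$, $i\in I$, with
$$(\langle\xi_1,\eta(y,\bar x)\rangle,\dots,\langle\xi_l,\eta(y,\bar x)\rangle)\notin-\operatorname{int}R^l_+.$$

**Theorem 4.1** *Assume the hypotheses of Theorem 3.1(i), of Theorem 3.1(ii) with quasi-invex objectives, or of Theorem 3.2. Then the solution sets of (WMVVLIP) and (WSVVLIP) both equal the set of weakly efficient solutions of (VOP).*

*Proof* If $\bar x$ does not solve (WMVVLIP), quasi-invexity gives $y\in S$ with $f_i(y)<f_i(\bar x)$ for all $i$. Conversely, if $\bar x$ is not weakly efficient, then $J=I$ in Lemma 3.1. The proofs of Theorems 3.1 and 3.2 provide a point satisfying (3.1). By Lemma 2.1, $\bar x$ does not solve (WMVVLIP).

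Again by Lemma 2.1, $\bar x$ fails to solve (WSVVLIP) exactly when some $y\in S$ satisfies $f_i^\circ(\bar x;\eta(y,\bar x))<0$ for all $i$. If $\bar x$ is not weakly efficient, such a $y$ exists by pseudoinvexity. If such a $y$ exists, then (2.2) shows that a trajectory from $\bar x$ towards $y$ strictly improves every objective for small $t>0$. □

**Remark 4.1** Theorem 4.1 contains [5, Theorem 4.2], where $\eta$ is skew and satisfies Condition C.

Next we show that calmness cannot be replaced by a weaker growth bound, even for the weak problem. By a *modulus* we mean a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The quotient $\omega(r)/r$ is nonincreasing. So, as $r\downarrow0$, either $\omega(r)=O(r)$ or $\omega(r)/r\to\infty$.

**Theorem 4.2** *Let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$. There are an open ball $S\subset R^3$ centred at $0$, a Lipschitz $C^1$ function $f:S\to R$, and a continuous skew kernel $\eta$ such that:*

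(a) *$\|\eta(y,x)\|\le C\omega(\|y-x\|)$ on $S\times S$ for some constant $C$;*

(b) *$f$ is invex with respect to $\eta$;*

(c) *$\langle\nabla f(y),\eta(0,y)\rangle\le0$ for all $y\in S$, but $\nabla f(0)\neq0$.*

*Thus $0$ solves (MVVLIP) and (WMVVLIP) with $l=1$, but is not a local minimizer. If $\omega(r)=r^{1-\beta}$ with $1/2\le\beta<1$, then $\nabla f$ can be taken $\beta$-Hölder.*

*Proof* The letter $C$ denotes constants that may change from line to line. Put $P(r)=r/\omega(r)$ and $P(0)=0$. The function $P$ is continuous and nondecreasing.

*Step 1: an auxiliary function.* We construct a $C^1$ function $G$ of $q=(c,u)\in R^2$ with $G(0)=0$ and $\nabla G(0)=0$, whose partial derivatives satisfy
$$|G_c(q)-G_c(q')|\le C\omega(\|q-q'\|),\qquad G_u(q)\ge P(\|q\|) \tag{4.1}$$
on the open unit disc.

For $n\ge1$, put $\varepsilon_n=P(2^{1-n})-P(2^{-n})\ge0$ and $r_n=2^{-n-1}$. Choose $s_n\in(0,r_n]$ with $P(s_n)\le r_n$. Let $\chi:R\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi=0$ outside $(-1,1)$, and let $\Xi(s)=\int_0^s\chi$. Define
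$$G(c,u)=\sum_{n\ge1}\varepsilon_n\big[u-s_n\chi(c/r_n)\,\Xi(u/s_n)\big].$$
Since $\sum\varepsilon_n=P(1)$, this series and the differentiated series converge locally uniformly. We obtain
$$G_u=\sum_n\varepsilon_n\big[1-\chi(c/r_n)\chi(u/s_n)\big],\qquad G_c=-\sum_n\varepsilon_nh_n,$$
where $h_n(c,u)=(s_n/r_n)\chi'(c/r_n)\,\Xi(u/s_n)$. In particular, $G$ and $\nabla G$ vanish at $0$.

Let $2^{-n}\le\|q\|<2^{1-n}$. For $m\ge n$ we have $\max\{|c|,|u|\}>r_m\ge s_m$, so $\chi(c/r_m)\chi(u/s_m)=0$. Hence
$$G_u(q)\ge\sum_{m\ge n}\varepsilon_m=P(2^{1-n})\ge P(\|q\|).$$

Next, $|h_n|\le Cs_n/r_n$ and $\|\nabla h_n\|\le C/r_n$, with $C$ independent of $n$. Setting $d=\min\{s_n,\|q-q'\|\}$, we get
$$|h_n(q)-h_n(q')|\le\frac{Cd}{r_n}=C\omega(d)\frac{P(d)}{r_n}\le C\omega(\|q-q'\|).$$
Summation completes the proof of (4.1).

If $\omega(r)=r^{1-\beta}$ with $1/2\le\beta<1$, take instead $G(q)=u\|q\|^\beta$. Its gradient is positively homogeneous of degree $\beta$ and smooth away from $0$, and is therefore $\beta$-Hölder. Since $\beta\ge1-\beta$ and $G_u(q)\ge\|q\|^\beta$, (4.1) holds again.

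*Step 2: the objective.* By the implicit function theorem, the equation
$$x_1=f(x)(1+x_2)+G(f(x),x_3)$$
defines a $C^1$ function $f$ near $0\in R^3$ with $f(0)=0$. Put
$$q(x)=(f(x),x_3),\qquad a(x)=1+x_2+G_c(q(x)),\qquad p(x)=G_u(q(x)).$$
Choose a ball $S$ centred at $0$ on which $\|q\|<1$ and $1/2\le a\le2$. Differentiation gives
$$a(x)\nabla f(x)=(1,-f(x),-p(x)). \tag{4.2}$$
Thus $f$ and $q$ are Lipschitz on $S$, and $\nabla f(0)=(1,0,0)$. If $\nabla G$ is $\beta$-Hölder, so is $\nabla f$.

Concavity gives $\omega(Cr)\le C\omega(r)$ for $C\ge1$, and $r\le C\omega(r)$ on bounded intervals. Hence (4.1) implies
$$|a(y)-a(x)|\le C\omega(\|y-x\|). \tag{4.3}$$

*Step 3: the kernel.* Let $\theta(s)=\max\{-1,\min\{1,s\}\}$. Write $\rho=\|q(y)-q(x)\|$, and define
$$\mu(y,x)=4\omega(\rho)\,\theta\Big(\frac{p(y)-p(x)}{P(\rho)}\Big)\ \text{ if }\rho>0,\qquad\mu(y,x)=0\ \text{ if }\rho=0.$$
Since $|\mu|\le4\omega(\rho)$, the function $\mu$ is continuous also where $\rho=0$. It is skew, and $\mu(y,x)(p(y)-p(x))\ge0$. Put
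$$\eta(y,x)=\big(f(y)a(x)-f(x)a(y),\ a(x)-a(y),\ 0\big)-\mu(y,x)\Big(\frac{p(x)+p(y)}2,\ 0,\ 1\Big).$$
This kernel is continuous and skew. Property (a) follows from (4.3), the bound on $\mu$, and the Lipschitz continuity of $f$ and $q$.

By (4.2),
$$\langle\nabla f(x),\eta(y,x)\rangle=f(y)-f(x)-\frac{\mu(y,x)\,(p(y)-p(x))}{2a(x)}, \tag{4.4}$$
which proves (b).

Finally, $q(0)=0$, $p(0)=0$ and $p(y)\ge P(\|q(y)\|)$. Therefore $\mu(y,0)=4\omega(\|q(y)\|)$, and
$$\mu(y,0)\,p(y)\ge4\|q(y)\|\ge4|f(y)|.$$
Using (4.4) and $a\le2$, we conclude that
$$\langle\nabla f(y),\eta(0,y)\rangle=-f(y)-\frac{\mu(y,0)\,p(y)}{2a(y)}\le-f(y)-|f(y)|\le0.$$
This proves (c). □

**Corollary 4.1** *Let $n\ge3$ and $l\ge1$, and let $\omega$ be a modulus. The following are equivalent.*

(a) *$\omega(r)=O(r)$ as $r\downarrow0$.*

(b) *The solutions of (MVVLIP) are exactly the efficient solutions of (VOP) whenever $S\subseteq R^n$ is open, $\eta$ is continuous and skew with $\|\eta(y,x)\|\le C\omega(\|y-x\|)$ for some $C$, and $f_1,\dots,f_l$ are locally Lipschitz and invex with respect to $\eta$.*

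*The same holds for (WMVVLIP) and weakly efficient solutions.*

*Proof* Under (a), every kernel in (b) is calm, so Corollary 3.1(c) and Theorem 4.1 apply. If (a) fails, take the example of Theorem 4.2 and let $\pi:R^n\to R^3$ be the coordinate projection. On $\pi^{-1}(S)$, use the objectives $f_1=\dots=f_l=f\circ\pi$ and the kernel $(\eta(\pi y,\pi x),0)$. Then $0$ solves both Minty problems and is not weakly efficient. □

**Remark 4.2** (i) The kernel of Theorem 4.2 satisfies Condition T by Lemma 2.2(b). Hence, for $1/2\le\beta<1$, the symbol $o$ in Theorem 3.2(ii) cannot be replaced by $O$. We do not claim sharpness for other values of $\beta$.

(ii) Multiply that kernel by $\|y-x\|$. The new kernel satisfies Condition D by Lemma 2.2(b) and (d). The function $f$ is pseudoinvex and quasi-invex with respect to it, and $0$ still solves (MVVLIP). So Condition D₀ cannot be weakened to Condition D in Theorem 3.1(ii).

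(iii) In finite dimensions, lower regularity can be dropped from Theorem 3.2(i), by Lemma 2.2(d) and Theorem 3.1. We do not know whether it can be dropped in infinite dimensions.
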